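\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\separ}{\mathsf{S}}
\newcommand{\wt}{\mathsf{wt}}

\begin{document}

\title{Bayesian Network Classifiers of Bounded Tree-Width:\\
A Short Proof of OBDD Approximability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network classifier labels an input with its more probable class.
Chubarian and Tur\'an showed that a classifier of bounded tree-width can be compiled efficiently into an
ordered binary decision diagram (OBDD) having small multiplicative error under the input distribution
of the classifier. We give a short, self-contained proof of this theorem.
A two-line inequality shows that it is enough to control the error on one of the two classes,
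so the input distribution never has to be represented or approximated.
The diagram is then built in a single pass from the start node, by sorting partial assignments
and merging neighbors. For tree-width $k$, $n$ variables, $q$-bit probabilities and error $\varepsilon$,
it has size $O(n^{k+4} q/\varepsilon)$.
\end{abstract}

\section{Introduction}

A \emph{Bayesian network classifier (BNC)} $N$ describes a joint distribution $P_N(x,c)$ of an input
$x \in \{0,1\}^n$ and a class $c \in \{0,1\}$, and it accepts $x$ if $P_N(x,1) \ge P_N(x,0)$.
Chan and Darwiche~\cite{ChanD} proposed to reason about such a classifier by turning it into an
\emph{ordered binary decision diagram (OBDD)}; see~\cite{Shih,Zhang} for later work on exact compilation.
Already Naive Bayes classifiers give rise to linear threshold functions, and some of those have no OBDD
of polynomial size~\cite{Hosaka}.

Approximation changes the picture. Chubarian and Tur\'an~\cite{CT} proved that for every fixed tree-width
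an OBDD with multiplicative error $\varepsilon$ can be found in time polynomial in the size of the classifier
and $1/\varepsilon$. The error refers to the \emph{input distribution} $P_N(x,0) + P_N(x,1)$.
This result is the main theorem (Theorem~4) of Chubarian, Joyce and Tur\'an~\cite{CJT}.
We prove it in full in Sect.~\ref{sec:obdd}. No result from the literature is needed for the proof.

\medskip

{\bf The Earlier Proof} The only other proof known to us is that of~\cite{CT}, and we describe it following the
outline in~\cite{CJT}. The classifier is written as a polynomial threshold function, and its variables
are put in an order of small path-width. After that there are four steps.
\begin{enumerate}
\item Using $d$-separation, each class-conditional distribution is shown to be generated by a narrow
probabilistic diagram.
\item The input distribution, a mixture of these two, need not have such a diagram. It is therefore
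approximated pointwise by a distribution which has one.
\item This diagram is combined with an exact OBDD of the classifier into a product of exponential size.
\item The product is compressed without being written down, using binary search on acceptance
probabilities as in the knapsack counting algorithm of~\cite{GKM,GKMSVV}.
\end{enumerate}

\medskip

{\bf The Present Proof} We keep the variable ordering and replace the four steps.
Our diagram errs only on inputs rejected by the classifier, and on those inputs class 0 carries at least
half of the probability. Hence only $P_N(x,0)$ has to be followed (Proposition~\ref{prop:one}), which removes Step~2.
We follow it through unnormalized products of table entries, so the conditional independence argument and
the marginals of Step~1 are not needed. Finally, a layer is formed using only the weight of the paths
\emph{entering} it, which is known from the previous layer. One sort and one scan per layer then take the place of
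Steps~3 and~4. There is one diagram, it is small at all times, and all arithmetic is exact.

\medskip

{\bf Sources of the Ideas} Ordering the nodes of a layer and rounding in one direction is due to
Meka and Zuckerman~\cite{MZ} and Gopalan, Klivans and Meka~\cite{GKM}. Remembering the bits on a separator
is taken from~\cite{CT,CJT}. Our merging rule is a weighted form of the geometric sparsification of
cumulative counts used for counting knapsack solutions by Halman~\cite{Halman} and by
Gawrychowski, Markin and Weimann~\cite[Sects.~2 and~3]{GMW}; see also~\cite{SVV}.
Feng, Liu and Liu~\cite{FLL} sparsify likelihood ratios one variable at a time, by another rule, to
approximate total variation distance. Top-down merging is also the usual way of building relaxed decision
diagrams in optimization~\cite{Bergman}. Our contribution is the reduction to one class, by a comparison of the
Neyman--Pearson kind, and the observation that after this reduction a forward sparsification directly
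produces the required OBDD.

\section{Preliminaries} \label{sec:prel}

This section fixes the terminology and provides the variable ordering. Logarithms are to base 2.

\subsection{Widths}

A \emph{tree-decomposition} of a graph $G$ attaches a set of vertices, called a bag, to each node of a tree.
Each edge of $G$ must lie in some bag, and the bags containing a given vertex must form a non-empty subtree.
The \emph{tree-width} of $G$ is the least $k$ for which this is possible with bags of size at most $k+1$.
If the vertex set is $[n]$, the \emph{separator} $\separ_\ell$, for $0 \le \ell \le n$, consists of the vertices in
$[\ell]$ having a neighbor outside $[\ell]$.

The next lemma and its proof are standard (see~\cite{RS,KS,BGHK}).

\begin{lemma} \label{lem:order}
The vertices of an $n$-vertex graph $G$ of tree-width $k$ can be numbered, in time $n^{k+O(1)}$, so that
$|\separ_\ell| \le (k+1)\log n$ for all $\ell$.
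\end{lemma}

\begin{proof}
Every non-empty vertex set $W$ has a subset $Z$ of size at most $k+1$ such that all components of $G[W \setminus Z]$
have at most $|W|/2$ vertices. Indeed, root an optimal tree-decomposition of $G[W]$, take a deepest node $t$ whose
subtree covers more than half of $W$, and let $Z$ be its bag. The bags meeting a component form a subtree
avoiding $t$. So the component is either covered by the subtree of one child of $t$, or disjoint from the
vertices covered by the subtree of $t$. In both cases it has at most $|W|/2$ vertices.

To order a set $W$ with $|W| \ge 2$, find such a $Z$ by trying subsets in order of size. List $Z$ first and then
the components one after another, each ordered recursively. A cut in this list splits at most one component,
and a vertex before the cut with a neighbor after it belongs to $Z$ or to that component.
By induction there are at most $(k+1) + (k+1)\log(|W|/2) = (k+1)\log|W|$ such vertices.
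Starting from the whole vertex set, there are $O(n \log n)$ searches, each through $O(n^{k+1})$ subsets.
\end{proof}

\subsection{Bayesian Network Classifiers}

A BNC $N$ has binary input variables $X_1, \ldots, X_n$, arranged in a directed acyclic graph, and a binary
class variable $C$ which is an additional parent of each of them. Write $\Pi_i \subseteq [n]$ for the indices of the
other parents of $X_i$, and call $\{i\} \cup \Pi_i$ the \emph{family} of $i$. The tables of local conditional
probabilities determine the joint distribution
\begin{equation} \label{eq:joint}
P_N(x,c) = p^0_c \, \prod_{i=1}^n p^i_{(x_i, x_{\Pi_i}, c)}.
\end{equation}
We assume that all table entries, including $p^0_0$ and $p^0_1$, are non-zero $q$-bit numbers, i.e., positive
integer multiples of $2^{-q}$.\footnote{Quotients of $q$-bit integers can be allowed as well. They are also at least $2^{-q}$,
and the product of the denominators of all table entries is a common denominator, of polynomial length,
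for the weights in Sect.~\ref{sec:obdd}.}
The \emph{input distribution} is $P_{N,X}(x) = P_N(x,0) + P_N(x,1)$. The Boolean function $f = f_N$ of the
classifier has $f(x) = 1$ iff $P_N(x,1) \ge P_N(x,0)$.

In the \emph{moral graph} of $N$, two elements of $[n]$ are adjacent if some family contains both.
The tree-width of $N$, and the separators used below, are those of this graph.

\section{Bayesian Network Classifiers and Likelihood Ratios} \label{sec:ratio}

In this section we record the two properties of a BNC on which the proof rests.
The first one says that an approximation from above only has to be good on class 0.
For a Boolean function $g$ put
\[ \mu(g) = \sum_{x \,:\, g(x) = 1} P_N(x,0). \]

\begin{prop} \label{prop:one}
If $f \le g$ and $\mu(g) \le (1+\varepsilon)\,\mu(f)$, then
$P_{N,X}(g = 1) \le (1+\varepsilon)\, P_{N,X}(f = 1)$.
\end{prop}

\begin{proof}
We have $P_{N,X}(x) \le 2P_N(x,0)$ if $f(x) = 0$, and $P_{N,X}(x) \ge 2P_N(x,0)$ if $f(x) = 1$. Hence
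\[ P_{N,X}(g = 1, f = 0) \;\le\; 2\,(\mu(g) - \mu(f)) \;\le\; 2\varepsilon\,\mu(f)
\;\le\; \varepsilon\, P_{N,X}(f = 1). \qedhere \]
\end{proof}

The second property concerns \emph{prefixes}, i.e., assignments $a \in \{0,1\}^\ell$ to $x_1, \ldots, x_\ell$.
Concatenation is written as $az$. The \emph{type} of $a$ consists of its length $\ell$ and its bits in the positions
$\separ_\ell$. Let $w_c(a)$ be the product of $p^0_c$ and those factors of (\ref{eq:joint}) whose family is
contained in $[\ell]$, evaluated at $a$. Thus $w_c(x) = P_N(x,c)$ for a complete assignment $x$.
The \emph{ratio} of $a$ is $r(a) = w_1(a)/w_0(a)$.

\begin{prop} \label{prop:type}
Let $a$ be a prefix of type $\tau$ and let $az$ be a prefix extending it. Then

a) the type of $az$ depends only on $\tau$ and $z$,

b) $w_c(az) = w_c(a)\, y_c(\tau,z)$, where $y_c(\tau,z) > 0$ depends only on $c$, $\tau$ and $z$.
\end{prop}

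\begin{proof}
Let $\ell$ be the length of $a$. Part \emph{a)} holds as $\separ_{\ell'} \cap [\ell] \subseteq \separ_\ell$ for
$\ell' \ge \ell$. For Part \emph{b)}, consider a factor occurring in $w_c(az)$ but not in $w_c(a)$. Its family is a clique
with a vertex outside $[\ell]$, so its vertices inside $[\ell]$ all belong to $\separ_\ell$.
\end{proof}

\section{Approximating Bayesian Network Classifiers in One Pass} \label{sec:obdd}

In this section we recall OBDD and specify the notion of error, and then state and prove the theorem.

\subsection{Ordered Binary Decision Diagrams}

An OBDD for the ordering $x_1, \ldots, x_n$ has layers $0, \ldots, n$. Layer 0 holds the start node and
layer $n$ holds the sinks 0 and 1. Each node of layer $\ell - 1$ has a 0-edge and a 1-edge to layer $\ell$,
and an input $x$ follows the edge labeled $x_\ell$. The output is the sink where the path ends.
The \emph{size} is the number of nodes.

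We say that $g$ approximates $f$ with \emph{multiplicative error} at most $\varepsilon$ with respect to the input
distribution if
\begin{equation} \label{eq:err}
f \le g \qquad \textrm{and} \qquad P_{N,X}(g = 1) \le (1+\varepsilon)\, P_{N,X}(f = 1).
\end{equation}
This is the one-sided notion of~\cite{GKM}. It implies that the two acceptance probabilities agree within a
factor $1 \pm \varepsilon$. It also gives $P_{N,X}(f \ne g) \le \varepsilon\, P_{N,X}(f = 1)$, which is called
strong approximation in~\cite{CM}.

\subsection{Result and Proof}

It suffices to consider $\varepsilon \le 1$. We write $n^{k+1}$ in the time bound in order to include the
Naive Bayes case $k = 0$.

\begin{theorem} \label{thm:main}
Let $N$ be a BNC of tree-width $k$ with $n$ input variables and non-zero $q$-bit conditional probabilities,
and let $0 < \varepsilon \le 1$. Then $f_N$ is approximated, with multiplicative error at most $\varepsilon$ with respect to
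$P_{N,X}$, by an OBDD of size $O(n^{k+4} q/\varepsilon)$. A deterministic algorithm finds this OBDD in time
polynomial in $n^{k+1}$, $q$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Number the variables by Lemma~\ref{lem:order}, so that there are at most $n^{k+1}$ types of each length.
Let $\delta = 1/\lceil 2n/\varepsilon \rceil$. Then $(1+\delta)^n \le e^{\varepsilon/2} \le 1 + \varepsilon$.

\medskip

\emph{Construction.} Each node $v$ of layer $\ell$ is a prefix of length $\ell$ and has a \emph{mass} $m(v)$.
The start node is the empty prefix, with mass $p^0_0$. For $\ell = 1, \ldots, n$, layer $\ell$ is obtained as follows.
\begin{enumerate}
\item \emph{Extend.} For each node $v$ of layer $\ell - 1$ and each bit $b$, form the \emph{candidate} $vb$,
with \emph{weight} \[ \wt(vb) = m(v)\, w_0(vb)/w_0(v). \]

\item \emph{Sort.} For each type, list its candidates as $u_1, \ldots, u_t$ with $r(u_1) \ge \cdots \ge r(u_t)$.
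Let $M_i = \wt(u_1) + \cdots + \wt(u_i)$ and $M_0 = 0$.

\item \emph{Merge.} Cut each list into blocks from left to right. The block beginning with $u_j$, its \emph{leader},
consists of all $u_i$ with $i \ge j$ and $M_i \le (1+\delta) M_j$.
The leaders are the nodes of layer $\ell$. The mass of a leader is the total weight of its block, and the
$b$-edge of $v$ goes to the leader of the block containing $vb$.
\end{enumerate}
Let $\rho(a)$ be the node reached by a prefix $a$. In the end, each node $v$ of layer $n$ is replaced by the sink $f(v)$.
Thus the OBDD computes $g(x) = f(\rho(x))$.

Say that a prefix $ab$ with last bit $b$ \emph{arrives at} the candidate $\rho(a)b$. The construction has the following invariant.
\begin{itemize}
\item[$(*)$] The prefixes arriving at a candidate $u$ have the same type as $u$, and their values $w_0$ add up to $\wt(u)$.
The same is true for the prefixes reaching a node $v$, with sum $m(v)$.
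\end{itemize}
Indeed, this holds for the start node. It passes from a node $v$ of type $\tau$ to the candidate $vb$ by
Proposition~\ref{prop:type}, as appending $b$ multiplies $w_0(v)$ and every summand by the same number $y_0(\tau,b)$.
It passes from the candidates of a block to their node by addition.

\medskip

\emph{Error.} Let $g_\ell$ be the function which follows the diagram for $\ell$ steps and then continues exactly:
\[ g_\ell(az) = f(\rho(a)z) \qquad \textrm{for} \,\, a \in \{0,1\}^\ell, \; z \in \{0,1\}^{n-\ell}. \]
So $g_0 = f$ and $g_n = g$. We claim that for $\ell = 1, \ldots, n$
\begin{equation} \label{eq:step}
g_{\ell-1} \le g_\ell \qquad \textrm{and} \qquad \mu(g_\ell) \le (1+\delta)\, \mu(g_{\ell-1}).
\end{equation}

Fix $z \in \{0,1\}^{n-\ell}$ and a type $\tau$ of length $\ell$, with sorted list $u_1, \ldots, u_t$.
By Proposition~\ref{prop:type}, $f(u_i z) = 1$ iff $r(u_i) \ge y_0(\tau,z)/y_1(\tau,z)$.
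Hence there is an $h \in \{0, \ldots, t\}$ such that $f(u_i z) = 1$ iff $i \le h$.
If $h = 0$, put $h' = 0$. Otherwise let $u_j, \ldots, u_{h'}$ be the block containing $u_h$, and note that
$M_{h'} \le (1+\delta) M_j$ and $M_j \le M_h$. In both cases
\[ h \le h' \qquad \textrm{and} \qquad M_{h'} \le (1+\delta) M_h. \]
A prefix $a$ of type $\tau$ arrives at some $u_i$. Then $g_{\ell-1}(az) = f(u_i z)$, which is 1 iff $i \le h$.
Also, $g_\ell(az) = 1$ iff the leader of the block of $u_i$ has index at most $h$, i.e., iff $i \le h'$.
This proves the first half of (\ref{eq:step}). As $P_N(az,0) = w_0(a)\, y_0(\tau,z)$, it follows from $(*)$ that
the inputs $az$ with $a$ of type $\tau$ contribute
\[ y_0(\tau,z)\, M_h \;\; \textrm{to} \;\; \mu(g_{\ell-1}) \qquad \textrm{and} \qquad
y_0(\tau,z)\, M_{h'} \;\; \textrm{to} \;\; \mu(g_\ell). \]
Summing over $\tau$ and $z$ proves the second half.

Thus $f \le g$ and $\mu(g) \le (1+\delta)^n \mu(f) \le (1+\varepsilon)\,\mu(f)$, and
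Proposition~\ref{prop:one} gives (\ref{eq:err}).

\medskip

\emph{Size and time.} Every $w_c(a)$ is a positive multiple of $2^{-q(n+1)}$ and is at most 1.
By $(*)$, the masses, the weights and the sums $M_1, \ldots, M_t$ are therefore positive multiples of $2^{-q(n+1)}$
not exceeding $2^n$. From one leader of a list to the next, $M_j$ grows by a factor larger than $1+\delta$.
So a list has at most
\[ 1 + \frac{n + q(n+1)}{\log(1+\delta)} = O(n^2 q/\varepsilon) \]
leaders. There are at most $n^{k+1}$ lists in each of the $n$ rounds, so the size is $O(n^{k+4} q/\varepsilon)$.
A round handles two candidates for each node of the previous layer, using exact arithmetic on numbers of
$O(nq + \log(1/\varepsilon))$ bits; ratios are compared by cross-multiplication.
Together with Lemma~\ref{lem:order} this gives the time bound.
\end{proof}

If masses for $w_1$ are carried along the same edges, then the two masses of the accepting nodes of layer $n$
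add up to $P_{N,X}(g = 1)$. So the same pass estimates the acceptance probability of the classifier within a
factor $1+\varepsilon$. We have not tried to optimize the size bound, and we leave open whether its factor $q$
can be avoided.

\end{document}
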